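# The Four Query Complexities of Learning Utility Functions From Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear utility function can be learned from exponentially fewer comparisons when the learner chooses them, provided that the embedding of the candidates can be inverted. We determine what choosing the queries is worth for every embedding, and more generally for every utility class that is PAC learnable from comparisons. The goal is to predict the comparison of two independent candidates, drawn from an arbitrary distribution, with error $\varepsilon$. Passive learning takes $\Theta(1/\varepsilon)$ noise-free comparisons. We show that active learning takes $O(1)$, $\Theta(\log(1/\varepsilon))$, $\Theta(1/\sqrt\varepsilon)$ or $\Theta(1/\varepsilon)$ queries, and that no other rate is possible. This holds both with and without query synthesis. The square-root rate has no counterpart in classification, and it governs linear utilities at finite precision. For $m$ features of $b$ bits each, we give a polynomial-time algorithm that asks $\tilde O(m\sqrt{b/\varepsilon})$ queries and never inverts the embedding, together with a lower bound that matches up to logarithmic factors.

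## 1 Introduction

Reward models for controllers and language models are commonly fitted to human judgments of which of two options is better [5, 21]. These judgments are expensive, while unlabeled options are cheap. It is therefore important to know how much a learner gains by deciding which comparisons to request.

Ge, Juba, and Vorobeychik [12] studied this question for utilities $u(x)=w^T\phi(x)$ with a known embedding $\phi$. They obtained an exponential gain by binary search over $w$. Their algorithm inverts $\phi$ in order to synthesize pairs with prescribed feature differences. However, an embedding with more features than inputs typically misses almost all of feature space, so the desired pairs need not exist. Ge et al. leave open the issues of inversion and query synthesis, as well as the treatment of nonlinear utilities.

We ask *which gains from active learning are possible, and what decides among them*. Since $w$ need not be identifiable under a general embedding, we consider the objective of predicting comparisons. As is standard in ranking [6], the two candidates are drawn independently from a common distribution, on which we place no restriction.

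Our main result (Theorem 5) answers the question for noise-free responses. For every class that is PAC learnable from comparisons, the minimax number of queries is
$$O(1),\qquad \Theta(\log(1/\varepsilon)),\qquad \Theta(1/\sqrt\varepsilon),\qquad\text{or}\qquad \Theta(1/\varepsilon),$$
with no logarithmic gaps. All four rates occur for linear utilities with continuous embeddings. The same list applies when the learner may compare only sampled candidates. In that model, a simple combinatorial structure determines the rate.

The proof has two parts. The first is a dichotomy: if arbitrary queries save a sufficiently large constant factor in answering comparisons at a single batch size, then they save exponentially at all sizes. The second is a recursion that answers $n$ random comparisons with $O(\sqrt n)$ queries whenever it is cheap to compare many candidates against one pivot.

We then turn to quantitative bounds for linear utilities. For any embedding with $m$ features of $b$ bits, $\tilde O(m\sqrt{b/\varepsilon})$ comparisons among sampled candidates suffice. This is optimal in all three parameters up to logarithms when $3\log_2(1/\varepsilon)\le b\le1/\varepsilon$. Thus, without inversion, a quadratic gain in $1/\varepsilon$ is always available, and in general nothing more is.

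## 2 Related Work

**Learning Utilities From Chosen Comparisons:** The algorithms of [12] assume that arbitrary feature differences can be realized, as does subsequent work on linear social choice [11]. Zhao and Jun [23] study active selection from a given set of comparisons under a link function. Jamieson and Nowak [17] study exact ranking of $n$ points in Euclidean space and give a worst-case lower bound of $\Omega(n)$. Exact ranking corresponds to $\varepsilon\approx n^{-2}$, so their bound is a precursor of our square-root lower bounds. Ailon et al. [1] treat arbitrary rankings of a finite set, and Ailon and Mohri [2] use quicksort to reduce ranking to classification. Our bounds do not depend on the number of candidates.

**Minimax Active Learning:** Dasgupta [7] showed that pool-based active learning of halfspaces can require $\Omega(1/\varepsilon)$ labels. Hanneke and Yang [15] proved that the noise-free minimax complexity of an infinite VC class is either logarithmic or essentially $1/\varepsilon$, according to whether its star number is finite. This is the closest predecessor of our classification. Independence of the two candidates creates an additional rate. Query synthesis also calls for a different proof, because useful queries may lie outside every finite sample. Hegedüs [16] characterizes exact learning with membership queries for finite classes, up to a factor logarithmic in the size of the class. Our use of information gain as a measure of progress follows Freund et al. [10].

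**Inference From Comparisons:** Kane et al. [18] introduced inference dimension to study classification with comparison queries. Lemma 6 and the pigeonhole argument in Theorem 11 are adaptations of their arguments. Our lower bounds for linear utilities borrow their idea of placing points at geometrically increasing scales.

## 3 Preliminaries

Let $X$ be a set of candidates and $\mathcal U$ a class of functions $u:X\to\mathbb R$. A *query* is a pair $q=(x,x')$, and its answer is
$$Z_u(q)=\operatorname{sign}(u(x')-u(x))\in\{-1,0,1\}.$$
Thus ties are reported, whereas [12] breaks them by a coin flip. We identify utilities that give the same answers to all queries. For an embedding $\phi:X\to[0,1]^m$, the *linear class* is
$$\mathcal U_\phi=\{w^T\phi:\ w\ge0,\ \|w\|_1=1\}.$$
Given a distribution $\mu$ on $X$, the error of a predictor $h:X^2\to\{-1,0,1\}$ is
$$e_1(h,u)=\Pr_{(x,x')\sim\mu^2}\big(h(x,x')\ne Z_u(x,x')\big).$$

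We assume throughout that the sets $\{q:Z_u(q)=1\}$, $u\in\mathcal U$, have finite VC dimension $V$. This is the condition for noise-free PAC learnability under arbitrary distributions of pairs [4]. It holds for linear classes, with $V\le m$, and for ReLU networks of any fixed architecture. We adopt the usual measurability conventions.

**Definition 1 (Query complexity).** $Q(\varepsilon)$ is the least $T$ for which some learner has the following guarantee. For every $\mu$ and every $u\in\mathcal U$, given unlabeled draws from $\mu$ and at most $T$ adaptive queries in $X^2$, it returns $h$ with $e_1(h,u)\le\varepsilon$ with probability at least $2/3$. The quantity $Q_{\rm pool}(\varepsilon)$ is defined in the same way, except that the learner may compare only candidates it has drawn.

Our lower bounds use finitely supported $\mu$ and hold even if $\mu$ is known. A randomized procedure is then a countable mixture of ternary decision trees. We use the following observation repeatedly.

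**Lemma 1.** *Suppose that no output is correct for two of $u_1,\dots,u_n$. Suppose also that each query in a tree of depth $T$ receives the same answer from all but at most $\ell$ of them. Then the tree is correct for at most $\ell T+1$ of them.*

*Proof.* Follow the path of common answers. At most $\ell T$ utilities leave it, and the rest receive the same output. ∎

We also use the following standard facts [3, 9, 22].

- **(F1)** The utilities produce at most $(n+1)^{2V}$ answer patterns on any $n$ queries.
- **(F2)** Finite VC dimension is preserved by duality and by Boolean combinations of a bounded number of sets.
- **(F3)** A class of finite VC dimension has an $\eta$-cover, in probability of symmetric difference, whose size is bounded independently of the distribution.
- **(F4)** For a class of VC dimension $d\ge1$ and any finitely supported distribution, there is a multiset of a size $O(d\log 2d)$ depending only on $d$ that approximates the probability of every set within $0.05$.

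Let $\overline{\mathcal U}$ be the closure of $\{Z_u:u\in\mathcal U\}$ in the compact space $\{-1,0,1\}^{X^2}$. We keep the notation $u$ and $Z_u$ for its elements. It has the same patterns as $\mathcal U$ on every finite set of queries. By (F2), the sets
$$\{u\in\overline{\mathcal U}:Z_u(q)\ne z\},\qquad q\in X^2,\ z\in\{-1,0,1\},$$
have VC dimension at most some integer $V^*\ge1$.

## 4 Passive Learning

We first record the baseline, which is the same for all classes.

**Proposition 2.** *For any distribution of pairs, $O((V+1)/\varepsilon)$ random labeled pairs suffice for error $\varepsilon$ with probability $0.9$. If $|\mathcal U|\ge2$, then $\Omega(1/\varepsilon)$ are necessary for success probability $2/3$, even for distributions of the form $\mu^2$.*

*Proof.* Hanneke [14] shows that a binary class of VC dimension $V$ is learnable from $O((V+\log(1/\delta))/\varepsilon)$ examples with probability $1-\delta$. Apply this to $\{Z_u=1\}$ and to $\{Z_u=-1\}$.

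For the lower bound, let $\varepsilon\le1/8$ and take two utilities that disagree on $(x,x')$. Put mass $4\varepsilon$ on $x'$ and the rest on $x$. No predictor has error at most $\varepsilon$ for both utilities. With probability at least $0.8$, a sample of $1/(40\varepsilon)$ pairs does not contain $x'$. Hence the two success probabilities sum to at most $1.2$. ∎

## 5 Active Learning

By Proposition 2, it suffices to find the answers to $O(1/\varepsilon)$ random pairs. We therefore begin by asking how many queries it takes to answer a given collection of comparisons.

### 5.1 Labeling Batches of Comparisons

**Definition 2 (Batches).** A *batch* is a finite set $B$ of pairs. It is *anchored* if all its pairs have the same first candidate. To *label* $B$ is to output the pattern $(Z_u(q))_{q\in B}$, using queries anywhere in $X^2$.

A procedure that labels $B$ with probability $p$ for every $u\in\mathcal U$ does so for every $u\in\overline{\mathcal U}$. Indeed, finitely many of its trees carry all but an arbitrarily small weight. On their queries and on $B$, each element of $\overline{\mathcal U}$ agrees with an element of $\mathcal U$.

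**Theorem 3.** *Let $\mathcal B$ be either the family of all batches or the family of anchored batches. Exactly one of the following holds.*

- ***Hard:*** *For every $n\ge8$, some batch in $\mathcal B$ of size at most $n$ cannot be labeled with probability $2/3$ using $n/(4V^*)$ queries.*
- ***Easy:*** *There is a constant $C$ such that, for all $n\ge2$, every batch in $\mathcal B$ of size at most $n$ can be labeled with probability $0.9$ using $C\log n$ queries, and deterministically using $C\log^3n$ queries.*

The idea is to ask a constant number of queries that approximate *all* possible queries under the current posterior. If they reveal almost nothing about the batch, then no procedure does well on a small random sub-batch, even one tailored to that sub-batch.

*Proof.* The two cases are incompatible for large $n$. Suppose that $\mathcal B$ is not hard. Then there is $k\ge8$ such that each batch in $\mathcal B$ of size at most $k$ has a labeling procedure with success probability $2/3$ and depth $t\le k/(4V^*)$. Choose $\xi\in(0,1/2)$, and then $\eta,\iota>0$, so that
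$$\Big(3^t\eta/\xi+\sqrt{k\iota/2}\Big)+k2^k\xi+k^2\Big(\xi+\sqrt{\iota/2}\Big)\le\frac18. \tag{1}$$
Fix $B\in\mathcal B$ with $|B|\le n$. The constants above do not depend on $B$ or $n$. We measure information in nats.

**Step 1: A constant number of queries yields constant information.** Let $\pi$ be a finitely supported prior on $\overline{\mathcal U}$, and let $Y$ be the pattern of $u\sim\pi$ on $B$. Suppose that no value of $Y$ has probability above $0.99$. We claim that there are at most $M$ queries whose answers $\Theta$ satisfy
$$I(Y;\Theta)\ge\kappa:=\min(\xi,\iota)/100, \tag{2}$$
where $M$ does not depend on $\pi$ or $B$.

For $q\in B$, let $f(q)$ be its most likely answer. If some $q\in B$ has $\pi(Z_u(q)\ne f(q))\ge\xi/100$, then its answer has entropy at least $\xi/100$. This answer is a function of $Y$, so asking $q$ gives (2).

Otherwise, let $\pi'$ be $\pi$ conditioned on $Y\ne f$, an event of probability at least $0.01$. Then
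$$\pi'(Z_u(q)\ne f(q))\le\xi\qquad\text{for all }q\in B. \tag{3}$$
For $u$ in the support of $\pi'$, let $\sigma(u)$ be the first pair in $B$, in some fixed order, on which $Z_u$ differs from $f$.

By (F2) and (F3), there are $M$ queries such that every query in $X^2$ has the same answer as one of them with $\pi'$-probability at least $1-\eta$. Let $\Theta$ be their answers. The chain rule and data processing give $I_\pi(Y;\Theta)\ge0.01\,I_{\pi'}(\sigma;\Theta)$. It therefore suffices to derive a contradiction from $I_{\pi'}(\sigma;\Theta)<\iota$.

Draw $\theta$ from the law of $\Theta$ under $\pi'$. Draw $u_1,\dots,u_k$ independently from $\pi'_\theta=\pi'(\cdot\mid\Theta=\theta)$, and put $S=(\sigma(u_1),\dots,\sigma(u_k))$. These pairs form a batch in $\mathcal B$. Using independent coins, draw a tree $\tau$ from its labeling procedure. In expectation, $\tau$ labels $S$ correctly for at least $2k/3$ of the $u_j$.

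Call a query *flat* if one of its answers has $\pi'_\theta$-probability at least $1-\xi$. Its *minority set* consists of the elements of $\overline{\mathcal U}$ that give any other answer. We bound the failure probabilities of three events.

*(a) Every query in $\tau$ is flat.* A fixed query agrees with a coordinate of $\Theta$ except with probability $\eta$. By Markov's inequality, it fails to be flat with probability at most $\eta/\xi$ over $\theta$. If $S$ were independent of $\theta$, event (a) would thus fail with probability at most $3^t\eta/\xi$.

The relative entropy of the law of $(\theta,S)$ with respect to $\mathrm{Law}(\Theta)\otimes\mathrm{Law}(\sigma)^{\otimes k}$ equals $kI_{\pi'}(\sigma;\Theta)<k\iota$. By Pinsker's inequality, the dependence adds at most $\sqrt{k\iota/2}$ to the failure probability.

*(b) The minority set of every flat query contains $u_j$ for at most $V^*$ indices $j$.* For each $J\subseteq[k]$, choose a minority set $A_J$ containing $\{u_j:j\in J\}$, if one exists. Make this choice using only $\theta$ and $(u_j)_{j\in J}$. For $i\notin J$, conditional independence gives $\Pr(u_i\in A_J)\le\xi$. So, except with probability $k2^k\xi$, every chosen $A_J$ contains $u_i$ exactly when $i\in J$.

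Now suppose that some minority set covers $V^*+1$ indices. Then $A_J$ exists for every subset $J$ of these indices, and these sets shatter $V^*+1$ utilities. This contradicts the definition of $V^*$.

*(c) The $u_j$ have distinct patterns on $S$.* For $i\ne j$, the variables $\sigma(u_i)$ and $u_j$ are independent given $\theta$, so their mutual information is less than $\iota$. By (3) and Pinsker's inequality, $u_j$ agrees with $f$ on $\sigma(u_i)$ except with probability $\xi+\sqrt{\iota/2}$. Since $u_i$ disagrees with $f$ there, (c) fails with probability at most $k^2(\xi+\sqrt{\iota/2})$.

By (1), all three events hold with probability at least $7/8$. When they do, Lemma 1 shows that $\tau$ is correct for at most $tV^*+1\le k/4+1$ indices. The expected number of correct indices is then at most $k/4+1+k/8\le k/2$. This contradiction proves (2).

**Step 2: A tree for each prior.** Given a finitely supported prior, apply Step 1 repeatedly to the current posterior. Stop and output a pattern once its posterior probability exceeds $0.99$. By the chain rule and (F1), the expected number of rounds is at most
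$$H(Y)/\kappa\le2V\ln(n+1)/\kappa.$$
Truncate at $100$ times this bound. We obtain a tree of depth at most $R=O(\log n)$, with $R$ independent of the prior, that is correct with prior probability at least $0.98$.

**Step 3: Removing the prior.** Both players in this game have infinitely many strategies, so the minimax theorem does not apply directly. Suppose that no finite mixture of trees of depth at most $R$ succeeds with probability $0.9$ for every $u\in\overline{\mathcal U}$.

Against a finite family $\mathcal F$ of such trees, utilities have only finitely many behaviors. The finite minimax theorem then gives a finitely supported prior under which every tree in $\mathcal F$ succeeds with probability less than $0.9$.

The success sets of all trees of depth at most $R$ form a class of finite VC dimension, by (F2). So (F4) gives an $N$-tuple of utilities on which every tree in $\mathcal F$ succeeds at most $0.95N$ times, where $N$ does not depend on $\mathcal F$. For each tree, the tuples with this property form a closed subset of the compact space $\overline{\mathcal U}^N$. These subsets have the finite intersection property, so one tuple has the property for all trees. The uniform prior on this tuple contradicts Step 2.

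**Step 4: Removing the randomness.** Take the mixture from Step 3. For each $u$, consider the set of its trees that are correct for $u$. By (F1), these sets have at most $(j3^R+n+1)^{2V}$ traces on any $j$ trees. Their VC dimension is therefore $O(\log n)$. By (F4), there is a list of $O(\log^2n)$ trees of which at least $85\%$ are correct for each $u$. Run them all and return the majority output. ∎

The proof uses no property of comparisons beyond finite VC dimension. It applies equally to membership queries for any VC class.

### 5.2 Predicting Pairwise Preferences

We now use transitivity and the independence of the candidates. Comparing all candidates with a median pivot resolves about half of a list of random pairs and leaves a quarter on each side. If anchored batches are easy, this suggests the recurrence $C(n)=2C(n/4)+\operatorname{polylog}(n)$, whose solution is $O(\sqrt n)$. Algorithm 1 does this with random pivots.

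> **Algorithm 1: Labeling Random Pairs**
>
> **Input:** a list of pairs. **Output:** their answers.
>
> 1. If the list is empty, return.
> 2. Let $o$ be the first candidate of the first pair.
> 3. Label the anchored batch of pairs $(o,x)$, where $x$ ranges over the other candidates in the list.
> 4. Deduce the answer for every pair $(x,x')$ such that $u(o)$ lies in the closed interval between $u(x)$ and $u(x')$.
> 5. Recurse on the pairs with both candidates strictly below $o$.
> 6. Recurse on the pairs with both candidates strictly above $o$.

**Theorem 4.** *Let $D\ge1$. Suppose that every anchored batch of size $s$ can be labeled without error using at most $D^{3/4}s^{1/4}$ queries in expectation. Then, for every $\mu$, Algorithm 1 labels $n$ independent pairs from $\mu^2$ without error using at most $12\sqrt{Dn}$ queries in expectation.*

*Proof.* Correctness follows from transitivity. To bound the cost, define
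$$\psi(y)=\begin{cases}y,&0\le y\le1,\\ 2y^{1/2}-y^{1/4},&y\ge1.\end{cases}$$
This function is increasing and concave, and $\psi(y)\le2\sqrt y$. The integral $2\int_0^1\psi(yt^2)\,dt$ equals $2y/3$ for $y\le1$ and $2y^{1/2}-\frac43y^{1/4}$ for $y\ge1$. Hence
$$\psi(y)=\tfrac13\min(y,y^{1/4})+2\int_0^1\psi(yt^2)\,dt. \tag{4}$$
We prove by induction on $n$, simultaneously for all $\mu$, that the expected cost is at most $6D\psi(n/D)$. The case $n=0$ is trivial. Put $y=n/D$.

The batch in line 3 has fewer than $2n$ pairs. Using the cheaper of the assumed procedure and direct queries, it costs at most $2D\min(y,y^{1/4})$ in expectation.

Condition on $o$, and let $F=\mu\{x:u(x)<u(o)\}$. The number of pairs passed to line 5 has distribution $\mathrm{Bin}(n-1,F^2)$. Given their number, their candidates are independent draws from $\mu$ conditioned on $u(x)<u(o)$. By induction and Jensen's inequality, line 5 costs at most $6D\psi(yF^2)$ in expectation.

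As $o$ varies, $F$ is stochastically dominated by a uniform variable on $[0,1]$. The same reasoning applies to line 6. The total expected cost is therefore at most
$$2D\min(y,y^{1/4})+12D\int_0^1\psi(yt^2)\,dt,$$
which equals $6D\psi(y)$ by (4). ∎

We can now prove the main result. Note that if anchored batches are hard, then so is the family of all batches.

**Theorem 5.** *Every class $\mathcal U$ with $V<\infty$ falls under exactly one row of the following table. The implied constants depend only on $\mathcal U$.*

| | Condition | $Q(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|---|
| (i) | $\mathcal U$ is finite | $O(1)$ |
| (ii) | $\mathcal U$ is infinite, and the family of all batches is easy | $\Theta(\log(1/\varepsilon))$ |
| (iii) | the family of all batches is hard, but anchored batches are easy | $\Theta(1/\sqrt\varepsilon)$ |
| (iv) | anchored batches are hard | $\Theta(1/\varepsilon)$ |

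*Proof.* For a finite class, any batch can be labeled with $|\mathcal U|-1$ queries, by asking only those of its pairs on which the surviving utilities disagree. Together with Theorem 3, this shows that the rows are exclusive and exhaustive.

For the upper bounds, draw $O(1/\varepsilon)$ pairs, label them, and apply Proposition 2. In case (i), label them as just described. In case (ii), use Theorem 3. In case (iii), the deterministic bound of Theorem 3 meets the hypothesis of Theorem 4 for some constant $D$. We run Algorithm 1 and stop it at ten times the bound on its expected cost. In case (iv), ask every pair. In each case the success probability is at least $0.8$.

For the lower bounds, take a batch of at most $n$ pairs and let $\mu$ be uniform on its candidates. Every pair in the batch has mass at least $1/(4n^2)$. For $n=\lfloor1/(3\sqrt\varepsilon)\rfloor$, a predictor with error at most $\varepsilon$ must therefore label the whole batch. A hard batch gives the bound in (iii).

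In case (ii), choose $n+1$ distinct utilities and at most $n$ pairs that separate them. A tree of depth $T$ is correct for at most $3^T$ of them, so $T=\Omega(\log n)$.

In case (iv), take a hard anchored batch with $n=\lfloor1/(5\varepsilon)\rfloor$. Put mass $1/2$ on the anchor and spread the rest evenly over the other candidates. Each pair has mass at least $1/(4n)>\varepsilon$, so again the whole batch must be labeled. ∎

Independence is what creates row (iii). If arbitrary distributions of pairs are allowed, the uniform distribution on a hard batch forces $\Omega(1/\varepsilon)$ queries. The same proof then leaves only the rates $O(1)$, $\Theta(\log(1/\varepsilon))$ and $\Theta(1/\varepsilon)$.

### 5.3 Learning Without Query Synthesis

When only sampled candidates can be compared, hardness has an explicit description.

**Definition 3 (Stars).** Fix $u\in\mathcal U$ and pairs $q_1,\dots,q_k$. The pair $q_i$ is *inferred* from the others if $Z_v(q_i)=Z_u(q_i)$ for every $v\in\mathcal U$ that ranks all candidates of the other pairs exactly as $u$ does. A batch is a *star* if, for some $u$, none of its pairs is inferred from the others.

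In any list of pairs, those that are not inferred from the others form a star. In particular, subsets of stars are stars. The next lemma is the sampling argument of Kane et al. [18].

**Lemma 6.** *Suppose that all stars contained in a batch $B$ of size $s$ have size at most $a$, where $a\ge1$. Put $D_0=a\log_2(2a)$. If $s\ge D_0$, then $B$ can be labeled without error using $O(D_0(1+\log(s/D_0)))$ queries in expectation, all among its own candidates.*

*Proof.* While more than $D_0$ pairs are unlabeled, draw $2a$ of them uniformly with replacement. Sort their candidates with $O(D_0)$ queries, and label every pair inferred from this ranking. Ask the last $D_0$ or fewer pairs directly.

Among $2a+1$ independent draws, at most $a$ are not inferred from the others. By symmetry, each round at least halves the expected number of unlabeled pairs. The loop thus continues beyond round $j$ with probability at most $s2^{-j}/D_0$. Summing these probabilities, each capped at one, gives the bound. ∎

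Smaller batches can be asked directly. Consequently, if anchored stars have size at most $a$, then Theorem 4 applies with $D=O(a\log2a)$, and Algorithm 1 compares only sampled candidates.

**Theorem 7.** *Theorem 5 holds for $Q_{\rm pool}$, where a family of batches is now called hard if it contains arbitrarily large stars, and easy otherwise.*

*Proof.* The upper bounds follow as before, with Lemma 6 and Markov's inequality in place of Theorem 3. The logarithmic lower bound is unchanged.

For the other lower bounds, take a star $q_1,\dots,q_n$ with respect to $u$. Let $u_i$ witness that $q_i$ is not inferred. The $u_i$ have distinct patterns on the star. A query between a candidate of $q_j$ and a candidate of $q_l$ receives the answer of $u$ from every $u_i$ with $i\notin\{j,l\}$. By Lemma 1, labeling the star takes $\Omega(n)$ such queries. The distributions in the proof of Theorem 5 are supported on these candidates, so no other queries are available. ∎

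We next consider noise. If each response is independently correct with probability at least some fixed $p>1/2$, repeating queries preserves the upper bounds up to a logarithmic factor. The square-root saving also survives arbitrary noise, which repetition cannot remove. This rests on the following geometric fact.

**Theorem 8.** *Suppose that anchored stars have size at most $a$, where $a\ge1$. For any $\mu$, $u\in\mathcal U$ and $r>0$, let $\Delta_r$ be the set of pairs on which some $v\in\mathcal U$ with $e_1(Z_v,u)\le r$ disagrees with $u$. Then $\mu^2(\Delta_r)\le132\,a\sqrt r$.*

*Proof.* We may assume $r\le1/16$. Below, $v$ ranges over utilities with $e_1(Z_v,u)\le r$. Call a candidate $o$ *stable for $v$* if
$$\mu\{x:Z_v(o,x)\ne Z_u(o,x)\}\le\sqrt r.$$
By Markov's inequality, the candidates that are unstable for $v$ have mass at most $\sqrt r$. Let $G$ be the set of pairs $(o,x)$ on which $u$ disagrees with some $v$ for which $o$ is stable.

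Draw $o,x_1,\dots,x_k$ independently from $\mu$, with $k=\lfloor1/(4\sqrt r)\rfloor$. Given $(o,x_1)\in G$, fix a witness $v$. It ranks $o,x_2,\dots,x_k$ as $u$ does with probability at least $1-k\sqrt r-k^2r\ge1/2$. In that event, $(o,x_1)$ is not inferred from the other pairs $(o,x_i)$. By symmetry, the probability that $(o,x_1)$ is not inferred is at most $a/k$. Hence $\mu^2(G)\le2a/k\le16a\sqrt r$.

Let $R(x)=\mu\{o:(o,x)\in G\}$. Let $J(x,x')$ be the mass of the candidates $o$ with $u(o)$ in the closed interval between $u(x)$ and $u(x')$. If $v$ disagrees with $u$ on $(x,x')$, then by transitivity it disagrees on $(o,x)$ or on $(o,x')$ for every such $o$. Thus every pair in $\Delta_r$ satisfies
$$J(x,x')\le\sqrt r+2\max(R(x),R(x')).$$
For fixed $x$ and any $t\ge0$, we have $\mu\{x':J(x,x')\le t\}\le2t$. Splitting according to which candidate attains the maximum gives
$$\mu^2(\Delta_r)\le4\sqrt r+8\,\mathbb E R=4\sqrt r+8\mu^2(G)\le132\,a\sqrt r.\qquad∎$$

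**Corollary 9.** *In the setting of Theorem 8, let binary responses have an arbitrary distribution given the pair. Suppose that the best classifier $\mathbf 1[Z_u=1]$, $u\in\mathcal U$, has error $\nu$. Then error $\nu+\varepsilon$ is attainable with probability $2/3$ using $\tilde O\big(aV(\nu+\varepsilon)^{3/2}/\varepsilon^2\big)$ queries on sampled pairs. For $\nu=O(\varepsilon)$, this is $\tilde O(aV/\sqrt\varepsilon)$.*

*Proof.* Agnostic active learning needs at most $\tilde O(\vartheta V(1+\nu^2/\varepsilon^2))$ labels [8, 13]. Here $\vartheta\ge1$ is any number such that, for all $r\ge\nu+\varepsilon$, the classifiers within distance $r$ of the best one disagree on a region of mass at most $\vartheta r$. By symmetry of $\mu^2$, distance $r$ between these binary classifiers implies $e_1$-distance at most $2r$. Theorem 8 therefore gives $\vartheta=O(a/\sqrt{\nu+\varepsilon})$. ∎

### 5.4 Learning Linear Utilities

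We return to the model of [12]. The embedding alone can place a linear class in any row of Theorem 5.

**Proposition 10.** *Each row of Theorem 5 contains a class $\mathcal U_\phi$ with $\phi:\mathbb R^d\to[0,1]^m$ continuous and $m\le3$.*

*Proof.* *(i)* Take $m=1$.

*(ii)* Let $\phi$ be any continuous surjection with $m\ge2$. The class is infinite, and we can query the sign of any affine function of $w$ on the simplex. Meiser's algorithm [19] locates a point among $n$ hyperplanes using $\operatorname{poly}(m)\log n$ such queries. So all batches are easy.

*(iii)* Choose distinct points $w_0,w_1,\dots$ converging monotonically along a short circular arc inside the simplex of $\mathbb R^3$. Each can be strictly separated from the rest. Hence there are $z_j\in[-1,1]^3$ with $w_j^Tz_j<0$ and $w_i^Tz_j>0$ for $i\ne j$. For $j\ge0$, set
$$\phi(3j)=(1-2^{-j})\mathbf 1,\qquad \phi(3j+1)=\phi(3j)+2^{-j-2}\mathbf 1,\qquad \phi(3j+2)=\phi(3j+1)+2^{-j-3}z_j.$$
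Interpolate linearly, and identify negative candidates with $0$.

Candidates in different blocks $[3j,3j+3)$ are ordered by block for every $w$. Within block $j$, each comparison is the sign of an affine function of the single number $w^Tz_j$. In an anchored batch only the anchor's block matters, so binary search labels the batch.

On the other hand, the utility with weights $w_i$ is strictly increasing on every block except the $i$th. Each query thus separates at most one $w_i$ from the others. By Lemma 1, the batch $\{(3j+1,3j+2):0\le j<n\}$ requires $\Omega(n)$ queries.

*(iv)* Let $\phi(t)=(t,1-t^2,t^3)$, with $t$ clamped to $[0,1]$. Put $t_j=8^{-j}$ for $j\ge1$. Up to scaling and an additive constant, the class contains
$$u_j(t)=t\big((t-t_j)^2-t_j^2/100\big).$$
This function increases on $[0,t_j/4]$ and beyond $3t_j/2$, and its value at $3t_j/2$ exceeds all earlier values. So, for $t<t'$, we have $u_j(t)<u_j(t')$ unless $t'\in[t_j/4,3t_j/2]$. These intervals are disjoint. Moreover, $u_j(t_i)<u_j(0)$ exactly when $i=j$. By Lemma 1, the anchored batch $\{(0,t_j):j\le n\}$ requires $\Omega(n)$ queries. ∎

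The last example uses exponentially small scales. We now show that linear utilities can defeat active learning only by using many bits of precision. Say that $\phi$ has *$b$-bit features* if all its coordinates are multiples of $2^{-b}$.

**Theorem 11.** *Let $m\ge2$, $\varepsilon\le1/2$, and let $\phi$ have $b$-bit features. There is an algorithm that compares only sampled candidates, runs in time $\operatorname{poly}(m,b,1/\varepsilon)$, and asks*
$$O\left(m\sqrt{\frac{(b+\log m)\,\log(mb)\,\log(1/\varepsilon)}{\varepsilon}}\right)$$
*queries. For every $\mu$ and $u\in\mathcal U_\phi$, it returns a utility in $\mathcal U_\phi$ with error at most $\varepsilon$ with probability at least $0.8$.*

*Proof.* Following [18], we first bound the size of an anchored star $\{(o,x_i)\}$ with respect to weights $w$. Put $z_i=\phi(x_i)-\phi(o)$. At most $m$ indices have $w^Tz_i=0$, since otherwise one such $z_i$ lies in the span of the others and its pair is inferred.

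Suppose that $2h$ indices have $w^Tz_i>0$. Order them so that $0<w^Tz_1\le\dots\le w^Tz_{2h}$, and set $d_i=z_{2i}-z_{2i-1}\in[-1,1]^m$. The $2^h$ subset sums of the $d_i$ take at most $(2^{b+1}h+1)^m$ values. If $h\ge Cm(b+\log m)$ for a large constant $C$, two of the sums coincide. Then, for some $j$ and some $\alpha_i\in\{-1,0,1\}$,
$$z_{2j}=z_{2j-1}-\sum_{i<j}\alpha_id_i.$$
Any weights $v$ that rank $o,x_1,\dots,x_{2j-1}$ as $w$ does must satisfy
$$v^Tz_{2j}\ \ge\ v^Tz_{2j-1}-\sum_{i<j}v^Td_i\ \ge\ v^Tz_1\ >\ 0.$$
So $(o,x_{2j})$ is inferred, a contradiction. Negative signs are symmetric. Hence anchored stars have size at most $a=O(m(b+\log m))$.

Draw $n=O((m/\varepsilon)\log(1/\varepsilon))$ pairs. With probability $0.9$, every linear utility consistent with their answers has error at most $\varepsilon$ [4]. Label the pairs by Algorithm 1 and Lemma 6, at an expected cost of $O(\sqrt{na\log 2a})$ queries. Stop at ten times this bound, and return a consistent utility.

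Each inference test, and the final fit, is a feasibility problem for linear equations and strict or weak inequalities. Linear programming solves these in polynomial time. ∎

The bound cannot be improved by more than logarithmic factors. The proof is in the appendix.

**Theorem 12.** *Let $m\ge4$, let $\varepsilon$ be below a sufficiently small absolute constant, and let $3\log_2(1/\varepsilon)\le b\le1/\varepsilon$. There is an embedding with $m$ features of $b$ bits for which $Q(\varepsilon)=\Omega(m\sqrt{b/\varepsilon})$.*

For real-valued features, the role of precision is played by the size of typical utility gaps.

**Corollary 13.** *Let $\phi$ be arbitrary, and let $n$ be the sample size in the proof of Theorem 11. Suppose that a known $\gamma\in(0,1/2]$ satisfies*
$$\Pr\big(\phi(x)\ne\phi(x'),\ |u(x)-u(x')|\le\gamma\big)\le\frac1{100n^2}.$$
*Then $\tilde O\big(m\sqrt{\log(1/\gamma)/\varepsilon}\big)$ queries among sampled candidates suffice for error $\varepsilon$ with probability $2/3$.*

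*Proof.* Round the features down to $b=\lceil\log_2(1/\gamma)\rceil$ bits. Each utility difference changes by at most $\gamma$. With probability at least $0.98$, no comparison among the $2n$ sampled candidates changes. Label the sample using the rounded features, and then fit the weights using the original ones. ∎

For example, take $\phi(t)=(t,1-t^2,t^3)$ with $\mu$ uniform on $[0,1]$. Every utility is a polynomial of degree at most three whose nonconstant coefficients have $\ell_1$ norm one. Gaps of at most $\gamma$ then have probability $O(\gamma^{1/3})$ by the Remez inequality [20], so $\tilde O(1/\sqrt\varepsilon)$ queries suffice.

Even in this smooth example, synthesis does not give more. Put $\delta=\sqrt\varepsilon$, and consider the utilities $(t-c)^3-3\delta^2(t-c)$ with centers $c\in[2\delta,1-2\delta]$ spaced $5\delta$ apart. Each reverses the natural order on $[c-\delta,c+\delta]$, so no predictor has error at most $\varepsilon$ for two of them. Each respects the natural order unless both candidates lie in $[c-2\delta,c+2\delta]$. Lemma 1 gives a lower bound of $\Omega(1/\sqrt\varepsilon)$.

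## 6 Conclusion

For an infinite utility class that is learnable from comparisons, choosing the queries yields an exponential gain, a quadratic gain, or no gain. For linear utilities, an invertible embedding gives the first, and finite precision guarantees the second.

Several questions remain. The constants in Theorem 3 are very large, and its procedure is not computationally efficient. It would be useful to have a geometric test for which row contains a given embedding under query synthesis. Finally, our exact rates concern noise-free responses. Corollary 9 gives only an upper bound under general noise, and we do not classify the rates under random utility noise.

## A: Proof of Theorem 12

Set
$$k=\Big\lfloor\frac{m-1}3\Big\rfloor,\qquad L=\Big\lfloor\frac b{16}\Big\rfloor,\qquad K=\Big\lfloor\frac1{4\sqrt{L\varepsilon}}\Big\rfloor,\qquad N=KL.$$
The assumptions give $L,K\ge1$ and $\frac18\sqrt{L/\varepsilon}\le N\le1/\varepsilon$. Hence $8^LN^2\le2^b$, and $N\ge64$ for small $\varepsilon$.

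**Candidates.** For each $g\in[K]$ there is a cluster consisting of an anchor $o_g$ and candidates $x_{g,c,i}$, where $c\in[k]$ and $i\in[L]$. The *position* of $x_{g,c,i}$ is $t=(g-1)L+i\in[N]$.

Before scaling, one feature equals $g$ throughout cluster $g$. The other features form $k$ blocks of three, and any left over are zero. Block $c$ of $x_{g,c,i}$ is $8^i(1,t,t^2)$. Its other blocks vanish, as do all blocks of an anchor. Dividing by $2^b$ gives $b$-bit features in $[0,1]$.

**Utilities.** Put $W=8^{L+1}N^2$. For a secret $s\in[N]^k$, define
$$u_s(o_g)=W^{k+1}g,\qquad u_s(x_{g,c,i})=W^{k+1}g+W^c8^ip_c(t),\qquad p_c(t)=(t-s_c)^2-\tfrac12.$$
This is linear in the features. Only the middle feature of each block has a negative weight. Replacing each such feature $f$ by $1-f$ and normalizing the weights puts the same ranking in $\mathcal U_\phi$.

Call $x_{g,c,i}$ *marked* if its position is $s_c$. We claim that the answer to any query is determined by the two candidates and by which of them are marked.

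Take unmarked candidates with the same $g$ and $c$, at positions $t$ and $t+d$ with $d\ge1$. Let $e=|t+d-s_c|\ge1$. Then
$$p_c(t)<(e+d)^2\le e^2(1+d)^2\le2(1+d)^2p_c(t+d)\le8^dp_c(t+d).$$
So their utilities increase with $i$. An unmarked candidate in block $c$ exceeds its anchor by an amount in $[4W^c,W^{c+1}/8]$. Hence the unmarked candidates are ordered lexicographically by $(g,c,i)$, with each anchor preceding those of its cluster.

A marked candidate lies below its anchor by $W^c8^i/2\le W^{k+1}/8$, an amount that does not otherwise depend on $s$. It lies above all earlier clusters. This proves the claim. Each query can therefore be simulated by two *probes* of the form "is $s_c=t$?"

**The distribution.** Let $\mu$ spread half its mass evenly over the anchors and half over the $kN$ other candidates. Each pair $(o_g,x_{g,c,i})$ has mass $1/(4kKN)$, and its answer is negative exactly when $x_{g,c,i}$ is marked.

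A predictor with error at most $\varepsilon$ is wrong on at most $4kK^2L\varepsilon\le k/4$ of these pairs. It thus identifies $s_c$ for at least $3k/4$ values of $c$, and $k$ further probes confirm these guesses. So a learner with $T$ queries yields a procedure with $2T+k$ probes that hits at least $\frac23\cdot\frac{3k}4=k/2$ of the secrets in expectation.

**Counting probes.** Draw $s$ uniformly, and fix $c$. Conditional on the procedure's randomness and on the other secrets, the sequence of probes to $s_c$ is fixed until the first hit. Thus $s_c$ is hit within its first $N/8$ probes with probability at most $1/8$. At most $8(2T+k)/N$ secrets receive more than $N/8$ probes. Consequently,
$$\frac k2\le\frac k8+\frac{8(2T+k)}N.$$
Since $N\ge64$, this gives $T\ge kN/64=\Omega(m\sqrt{b/\varepsilon})$. ∎
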